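\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\begin{document}

\begin{center}
{\Large A Lyapunov proof of the convergence of truncated Riccati feedbacks
in a coercive $H^{\infty}$-control problem}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent Abstract. We give a short proof of Marinoschi's approximation
theorem \cite{M-approx} for the $H^{\infty}$-control problem. The state
operator is coercive, the input operators are bounded, the observation is
Hilbert-Schmidt and the quadratic term of the Riccati equation is
nonnegative. Adding the energy inequality to a multiple of the
completion-of-squares identity gives one Lyapunov inequality, which controls
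both the truncated closed loop and its error. For truncations of large
order, in any orthonormal basis, we obtain exponential stability, error
bounds uniform on $[0,\infty)$ and, for zero initial state, the attenuation
estimate. Examples show that the restrictions on the order and on the
initial state are necessary.

\medskip

Keywords: $H^{\infty}$-control, Riccati equation, truncated feedback,
Lyapunov function

\medskip

MSC 2020: 93B36, 93B52, 93D09

\section{Introduction}

In $H^{\infty}$-control one looks for a stabilizing feedback that keeps the
gain from a disturbance to an output below a given level. The problem goes
back to \cite{Zames}. Its solution by Riccati equations is found in
\cite{DGKF} for finite-dimensional systems and in \cite{Keulen} for
distributed ones. In infinite dimensions the Riccati operator $P$ has to be
approximated, and one must check that the resulting feedback still works.
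For bounded control operators this question is studied in \cite{Ito-Morris}.
Stabilization by reduced-order controllers is treated, for instance, in
\cite{TWX} and \cite{NP}. Marinoschi considered the Riccati equation in
spaces of Hilbert-Schmidt operators in \cite{M-Riccati}. The main result of
her paper \cite{M-approx}, Theorem 2.2 there, concerns the feedback obtained
by keeping $N$ terms of the Fourier expansion of $P$. It states that this
feedback approximately solves the control problem, and that the states,
controls and outputs converge as $N\to\infty$.

The proof in \cite{M-approx} treats the truncated closed loop as a
perturbation of the exact one, whose stability is assumed and whose
attenuation bound is imported from \cite{M-Riccati}. It uses Duhamel's
formula, Young's convolution inequality, Datko's theorem \cite{Datko} and two
Gronwall estimates. The pointwise error bound so obtained contains a factor
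$e^{Ct}$, and gives the asserted uniform convergence only on bounded
intervals. One can shorten that route with the bounded perturbation theorem
\cite[Theorem 3.1.1]{Pazy}. Besides the semigroup and convolution estimates,
one then still needs an energy inequality for the $V$-norm and a completion
of squares for the attenuation bound.

Our observation is that these last two ingredients suffice. In a suitable
sum of them the control cancels, and there remains inequality (\ref{L})
below, valid for every control. We apply it once to the truncated trajectory
and once to the error. The stability and the attenuation bound of the exact
closed loop come out of the same computation, and no result of
\cite{M-approx} or \cite{M-Riccati} is used. The tools themselves are known.
The completion of squares is classical \cite{Willems}, \cite{DGKF}. Adding a
second function to a value function in order to obtain a Lyapunov function
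is a device of model predictive control \cite{GMTT}. Trace-class properties
of Riccati solutions are also known, see e.g.\ \cite{Cheung}; we include the
few lines needed here.

The paper is organized as follows. The rest of this section fixes the
setting. Section 2 contains the theorem and its entire proof. Section 3 adds
that, for zero initial state and large $N$, the error term in the attenuation
estimate can be dropped. The examples of Section 4 show how the statement in
\cite{M-approx} must be read: stability requires $N$ large, the attenuation
estimate requires zero initial state, and $P$ need not be diagonal in the
basis proposed there.

\subsection{Notation and standard facts}

The spaces $H,U,W,Z$ are real Hilbert spaces with $H$ separable. In each of
them the norm is $|\cdot|$ and the scalar product is $(\cdot,\cdot)$.
Operator norms are written $\|\cdot\|$, Hilbert-Schmidt norms
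$\|\cdot\|_{H.S.}$, and $\mathcal{H}$ is the space of Hilbert-Schmidt
operators on $H$. For a function $f$ with values in one of these spaces we
put
\[
\|f\|_{2}^{2}=\int_{0}^{\infty}|f(t)|^{2}dt,\qquad
\|f\|_{\ast}^{2}=\sup_{t\geq0}|f(t)|^{2}+\|f\|_{2}^{2}.
\]
Let $V\subset H\subset V'$ be a variational triplet of Hilbert spaces, with
$|x|\leq\kappa\|x\|_{V}$. We assume throughout:

\medskip

$(i_{1})$ $A\in L(V,V')$ and
$\langle Ax,x\rangle_{V',V}\geq\omega\|x\|_{V}^{2}$ for all $x\in V$, with
$\omega>0$.

\medskip

\noindent Set $D(A)=\{x\in V;\ Ax\in H\}$, a dense subspace of $H$. We use
the standard well-posedness theory, see \cite[Chapter 3]{LM} and
\cite[Chapter 4]{Pazy}. For $K\in L(H,H)$, $y_{0}\in H$ and
$f\in L^{2}(0,T;H)$, the problem $y'+Ay+Ky=f$, $y(0)=y_{0}$, has a unique
solution
\[
y\in C([0,T];H)\cap L^{2}(0,T;V)\cap H^{1}(0,T;V'),
\]
which depends continuously on $(y_{0},f)$. The function $|y|^{2}$ is
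absolutely continuous, with derivative $2\langle y',y\rangle_{V',V}$. This
solution is also the mild solution for the $C_{0}$-semigroup generated by
$-A-K$ with domain $D(A)$. If $y_{0}\in D(A)$ and $f\in C^{1}([0,T];H)$,
then $y\in C^{1}([0,T];H)$ and $y(t)\in D(A)$ for all $t$.

\subsection{The $H^{\infty}$-control problem and its Riccati equation}

Fix $\gamma>0$ and consider the system
\begin{equation}
y'+Ay=B_{1}w+B_{2}u,\qquad y(0)=y_{0},\qquad z=C_{1}y+D_{1}u,  \label{sys}
\end{equation}
with disturbance $w\in L^{2}(0,\infty;W)$, control $u$ and output $z$. The
remaining hypotheses are:

\medskip

$(i_{2})$ $B_{1}\in L(W,H)$, $B_{2}\in L(U,H)$, $C_{1}\in L(H,Z)$,
$D_{1}\in L(U,Z)$, with $D_{1}^{\ast}C_{1}=0$ and $\|D_{1}\|\leq1$;

$(i_{3})$ $C_{1}$ is Hilbert-Schmidt and
$\Gamma:=B_{2}B_{2}^{\ast}-\gamma^{-2}B_{1}B_{1}^{\ast}\geq0$.

\medskip

\noindent Hypothesis $(i_{2})$ includes both choices of $D_{1}$ made in
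\cite{M-approx}, and implies
\begin{equation}
|z|^{2}\leq|C_{1}y|^{2}+|u|^{2}.  \label{out}
\end{equation}
A feedback $u=Fy$ solves the $H^{\infty}$-control problem if $-A+B_{2}F$
generates an exponentially stable semigroup and
$\|z\|_{2}\leq\gamma\|w\|_{2}$ whenever $y_{0}=0$.

As in the theorem of \cite{M-approx}, we are given a solution $P\in L(H,H)$,
$P=P^{\ast}\geq0$, of the Riccati equation
$A^{\ast}P+PA+P\Gamma P=C_{1}^{\ast}C_{1}$. We need the equation only in the
weak form
\begin{equation}
2(Ax,Px)+(\Gamma Px,Px)=|C_{1}x|^{2}\quad\mbox{for }x\in D(A).  \label{ric}
\end{equation}
(Such a $P$ always exists, since (\ref{ric}) is the linear-quadratic Riccati
equation for the stable generator $-A$ and the input operator
$\Gamma^{1/2}$; see \cite[Section 6.2]{CZ}.) The further assumptions of
\cite{M-approx} are that $V$ is compact in $H$, that $\Gamma\in\mathcal{H}$
and that $\Lambda:=-A-B_{2}B_{2}^{\ast}P$ is exponentially stable. We shall
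not need them.

\section{The coercive case}

Let $\{e_{j}\}_{j\geq1}$ be any orthonormal basis of $H$, and set
\[
p_{ij}=(Pe_{j},e_{i}),\qquad
P_{N}x=\sum_{i,j\leq N}p_{ij}(x,e_{j})e_{i},\qquad
\varepsilon_{N}=\sum_{\max(i,j)>N}p_{ij}^{2}.
\]
In \cite{M-approx} one has $Pe_{j}=\gamma_{j}e_{j}$. Our definitions then
reduce to the ones used there, namely
$P_{N}x=\sum_{j\leq N}\gamma_{j}(x,e_{j})e_{j}$ and
$\varepsilon_{N}=\sum_{j>N}\gamma_{j}^{2}$.

Given $y_{0}$ and $w$, let $(y,u,z)$ and $(y_{N},u_{N},z_{N})$ denote the
solutions of (\ref{sys}) under the feedbacks
\begin{equation}
u=-B_{2}^{\ast}Py\qquad\mbox{and}\qquad u_{N}=-B_{2}^{\ast}P_{N}y_{N},
\label{fb}
\end{equation}
respectively. Put $\Lambda_{N}=-A-B_{2}B_{2}^{\ast}P_{N}$. The following
notion is taken from \cite[Definition 2.1]{M-approx}, with the initial state
made explicit.

\begin{definition}
\label{D}
The controls $u_{N}$ are approximating solutions to the $H^{\infty}$-control
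problem if $\Lambda_{N}$ generates an exponentially stable semigroup and,
for $y_{0}=0$, one has $\|z_{N}\|_{2}\leq\gamma\|w\|_{2}+C_{w}\delta_{N}$,
where $\delta_{N}\to0$ and $C_{w}$ does not depend on $N$.
\end{definition}

We write
\[
M^{2}=|y_{0}|^{2}+\|w\|_{2}^{2},\qquad
c=\frac{\kappa^{2}}{\omega}\left(\|B_{1}\|^{2}+\|B_{2}\|^{2}\right).
\]
The letters $C$ and $C_{T}$ stand for constants independent of $N$, $y_{0}$
and $w$.

\begin{theorem}
\label{T}
Assume $(i_{1})$--$(i_{3})$ and let $P=P^{\ast}\geq0$ in $L(H,H)$ satisfy
(\ref{ric}). Then $P\in\mathcal{H}$, $\varepsilon_{N}\downarrow0$, and for
every $N$
\begin{equation}
\|P_{N}\|_{H.S.}\leq\|P\|_{H.S.},\qquad
\|P-P_{N}\|^{2}\leq\|P-P_{N}\|_{H.S.}^{2}=\varepsilon_{N}.  \label{a}
\end{equation}
For every $N$ the truncated system has a unique solution
$y_{N}\in C([0,\infty);H)$, and
\begin{equation}
\|y_{N}\|_{C([0,T];H)\cap L^{2}(0,T;V)}\leq C_{T}M\quad\mbox{for all }T>0.
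\label{b}
\end{equation}
Let $N_{0}$ satisfy
$2c\kappa^{2}\|B_{2}\|^{2}\varepsilon_{N_{0}}\leq\omega$. For $N\geq N_{0}$
the semigroups generated by $\Lambda_{N}$ are exponentially stable, uniformly
in $N$, and
\begin{gather}
\|y_{N}\|_{\ast}^{2}+\int_{0}^{\infty}\|y_{N}(t)\|_{V}^{2}dt\leq CM^{2},
\label{c}\\
\|z_{N}\|_{2}^{2}\leq(Py_{0},y_{0})+\gamma^{2}\|w\|_{2}^{2}
+C\varepsilon_{N}M^{2},  \label{d}\\
\|y_{N}-y\|_{\ast}^{2}+\|u_{N}-u\|_{\ast}^{2}+\|z_{N}-z\|_{\ast}^{2}
\leq C\varepsilon_{N}M^{2}.  \label{e}
\end{gather}
Thus $u_{N}$, $N\geq N_{0}$, are approximating solutions with
$\delta_{N}=\varepsilon_{N}^{1/2}$. As $N\to\infty$, $P_{N}\to P$ in the
norms of $\mathcal{H}$ and $L(H,H)$, while $y_{N}\to y$, $u_{N}\to u$ and
$z_{N}\to z$ in $L^{2}(0,\infty)$ and uniformly on $[0,\infty)$. The limit
feedback $-B_{2}^{\ast}P$ solves the $H^{\infty}$-control problem.
\end{theorem}

\noindent\textbf{Proof.} \emph{Step 1. The Lyapunov inequality.} If
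$x'+Ax=f$ with $x(0)\in H$ and $f\in L^{2}(0,T;H)$, then $(Px,x)$ is
absolutely continuous and
\begin{equation}
(Px,x)'=(\Gamma Px,Px)-|C_{1}x|^{2}+2(f,Px).  \label{R}
\end{equation}
For $x(0)\in D(A)$ and $f\in C^{1}$ this is (\ref{ric}). The integrated
identity extends to all data by continuous dependence.

Take $f=B_{1}w+B_{2}v$ with an arbitrary control $v\in L^{2}(0,T;U)$, and
call
\[
r=v+B_{2}^{\ast}Px
\]
the \emph{residual} of the pair $(x,v)$. Completing the squares in
(\ref{R}) gives
\begin{equation}
(Px,x)'+|C_{1}x|^{2}+|v|^{2}
=\gamma^{2}|w|^{2}+|r|^{2}-\gamma^{2}|w-\gamma^{-2}B_{1}^{\ast}Px|^{2}.
\label{S}
\end{equation}
Since $2(f,x)\leq\omega\|x\|_{V}^{2}+c(|w|^{2}+|v|^{2})$, pairing the
equation with $2x$ gives the energy inequality
\begin{equation}
(|x|^{2})'+\omega\|x\|_{V}^{2}\leq c\,(|w|^{2}+|v|^{2}).  \label{En}
\end{equation}
Add $c$ times (\ref{S}) to (\ref{En}). The terms $c|v|^{2}$ cancel, and the
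function $E(x)=|x|^{2}+c(Px,x)$ satisfies
\begin{equation}
E(x)'+\omega\|x\|_{V}^{2}\leq c(1+\gamma^{2})|w|^{2}+c|r|^{2}.  \label{L}
\end{equation}
Note that $|x|^{2}\leq E(x)\leq m|x|^{2}$, where $m=1+c\|P\|$.

\medskip

\emph{Step 2. The tail of $P$.} By $(i_{1})$ we have
$\|e^{-At}\|\leq e^{-\omega t/\kappa^{2}}$. Integrate (\ref{R}) over
$(0,\infty)$ for $x=e^{-At}e_{j}$ and $f=0$. As $\Gamma\geq0$, we get
$p_{jj}\leq\int_{0}^{\infty}|C_{1}e^{-At}e_{j}|^{2}dt$. Since $P\geq0$, we
also have $p_{ij}^{2}\leq p_{ii}p_{jj}$. Therefore
\[
\|P\|_{H.S.}\leq\sum_{j}p_{jj}
\leq\int_{0}^{\infty}\|C_{1}e^{-At}\|_{H.S.}^{2}dt
\leq\frac{\kappa^{2}}{2\omega}\|C_{1}\|_{H.S.}^{2}.
\]
So $\varepsilon_{N}$ is the tail of the convergent series $\sum p_{ij}^{2}$,
and (\ref{a}) follows.

\medskip

\emph{Step 3. The truncated trajectory.} Existence and uniqueness of
$y_{N}$ are the facts of Section 1.1 with $K=B_{2}B_{2}^{\ast}P_{N}$. Let
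$N\geq N_{0}$. The residual of $(y_{N},u_{N})$ is
$r_{N}=B_{2}^{\ast}(P-P_{N})y_{N}$, so
\begin{equation}
|r_{N}|^{2}\leq\|B_{2}\|^{2}\varepsilon_{N}|y_{N}|^{2}.  \label{res}
\end{equation}
Hence $c|r_{N}|^{2}\leq\frac{\omega}{2}\|y_{N}\|_{V}^{2}$, and (\ref{L})
becomes
\[
E(y_{N})'+\frac{\omega}{2}\|y_{N}\|_{V}^{2}\leq c(1+\gamma^{2})|w|^{2}.
\]
For $w=0$ this gives $E(y_{N})'\leq-2\alpha E(y_{N})$ with
$\alpha=\omega/(4m\kappa^{2})$, and so
$\|e^{\Lambda_{N}t}\|\leq\sqrt{m}\,e^{-\alpha t}$. For general $w$,
integration gives (\ref{c}). This implies (\ref{b}), because only finitely
many $N$ are smaller than $N_{0}$. By (\ref{c}) and (\ref{res}),
\begin{equation}
\|r_{N}\|_{\ast}^{2}\leq C\varepsilon_{N}M^{2}.  \label{small}
\end{equation}
Integrating (\ref{S}) and using (\ref{out}), we obtain
$\|z_{N}\|_{2}^{2}\leq(Py_{0},y_{0})+\gamma^{2}\|w\|_{2}^{2}
+\|r_{N}\|_{2}^{2}$, hence (\ref{d}). The same lines apply to $(y,u)$, whose
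residual is zero, and show that $-B_{2}^{\ast}P$ solves the
$H^{\infty}$-control problem.

\medskip

\emph{Step 4. The error.} The pair $(x,v)=(y_{N}-y,\,u_{N}-u)$ solves the
state equation with zero initial state and zero disturbance, and its
residual is again $r_{N}$. Integrating (\ref{L}) gives
\[
|x(t)|^{2}+\omega\int_{0}^{t}\|x(\tau)\|_{V}^{2}d\tau
\leq c\|r_{N}\|_{2}^{2}\quad\mbox{for all }t\geq0.
\]
Since $v=r_{N}-B_{2}^{\ast}Px$ and $z_{N}-z=C_{1}x+D_{1}v$, estimate
(\ref{e}) follows from (\ref{small}). The final assertions are immediate
from (\ref{a}), (\ref{d}) and (\ref{e}).\hfill$\square$

\section{Attenuation at the prescribed level}

The proof above discarded the last square in (\ref{S}). Keeping it improves
on Definition \ref{D}. This complement is not needed for Theorem \ref{T}.

\begin{proposition}
Under the assumptions of Theorem \ref{T} there is $N_{1}$ such that
$\|z_{N}\|_{2}\leq\gamma\|w\|_{2}$ for $y_{0}=0$, all $N\geq N_{1}$ and all
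$w\in L^{2}(0,\infty;W)$.
\end{proposition}

\noindent\textbf{Proof.} Let $N\geq N_{0}$ and $x=y_{N}$. Set
$s=w-\gamma^{-2}B_{1}^{\ast}Px$ and $g=B_{1}s+B_{2}r_{N}$. These functions
are square integrable by Theorem \ref{T}, and $x'+Ax=g-\Gamma Px$. Put
$b=\kappa^{2}\|\Gamma\|/\omega$. Since $\Gamma\geq0$, we have
$-2(\Gamma Px,x)\leq\omega\|x\|_{V}^{2}+b(\Gamma Px,Px)$. Pairing the
equation with $2x$, and using (\ref{R}), we find
\begin{align*}
(|x|^{2})'+\omega\|x\|_{V}^{2}&\leq2(g,x)+b(\Gamma Px,Px),\\
(Px,x)'&\leq2(g,Px)-(\Gamma Px,Px).
\end{align*}
Add $b$ times the second inequality to the first and integrate. As $x(0)=0$,
this yields $\|x\|_{2}\leq C\|g\|_{2}$. By (\ref{res}),
\[
\|r_{N}\|_{2}\leq C\varepsilon_{N}^{1/2}\left(\|s\|_{2}+\|r_{N}\|_{2}\right).
\]
Thus $\|r_{N}\|_{2}\leq\gamma\|s\|_{2}$ as soon as
$C\varepsilon_{N}^{1/2}\leq\gamma/(1+\gamma)$. Integrating (\ref{S}) and
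using (\ref{out}) completes the proof.\hfill$\square$

\section{Two examples}

Take $H=Z=\ell^{2}$ with its standard basis,
$V=\{x;\ \sum_{j}jx_{j}^{2}<\infty\}$, $U=W=\mathbb{R}$, $B_{1}=0$ and
$D_{1}=0$. The canonical isomorphism $J:V\to V'$ satisfies $Je_{j}=je_{j}$,
so this is the basis proposed in \cite{M-approx}. For $j\geq3$ let
$Ae_{j}=je_{j}$ and $C_{1}e_{j}=Pe_{j}=0$. Only the blocks acting on the span
of $e_{1},e_{2}$ are written below. Both examples satisfy
$(i_{1})$--$(i_{3})$ and the further assumptions of \cite{M-approx} listed in
Section 1.2.

\medskip

\noindent\textbf{Example 1 (the order must be large).} Let
\[
A=\begin{pmatrix}1&1\\0&1\end{pmatrix},\qquad
B_{2}=\begin{pmatrix}1\\3\end{pmatrix},\qquad
C_{1}=(A+A^{\ast}+B_{2}B_{2}^{\ast})^{1/2}.
\]
The Riccati equation is solved by the identity block $P=I$, which is
diagonal. However,
\[
-\Lambda_{1}=A+B_{2}B_{2}^{\ast}P_{1}=\begin{pmatrix}2&1\\3&1\end{pmatrix}
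\]
has determinant $-1$, so $\Lambda_{1}$ has a positive eigenvalue. Stability
and the inclusion $y_{N}\in L^{2}(0,\infty;H)$ can therefore fail for small
$N$, and so can a bound (\ref{b}) independent of $T$. The statement in
\cite{M-approx} places no restriction on $N$ at these points, although its
proof of stability takes $N$ large.

\medskip

\noindent\textbf{Example 2 (the initial state and the basis).} Let
$B_{2}=0$ and
\[
A=\begin{pmatrix}1&0\\0&2\end{pmatrix},\qquad
C_{1}=\begin{pmatrix}1&1\\0&0\end{pmatrix},\qquad\mbox{so that}\qquad
P=\begin{pmatrix}1/2&1/3\\1/3&1/4\end{pmatrix}.
\]
For $y_{0}=e_{1}$ and $w=0$ we have
$\|z_{N}\|_{2}^{2}=1/2=(Py_{0},y_{0})$ for every $N$. Hence the first term
on the right of (\ref{d}) cannot be omitted, and Definition \ref{D} has to
refer to $y_{0}=0$, as the control problem in \cite{M-Riccati} does.

Moreover, $P$ is not diagonal in the eigenbasis of $J$. Formula (2.4) of
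\cite{M-approx} is derived from the diagonal entries of the Riccati equation
alone, and here it does not produce a solution. This is why Theorem \ref{T}
is stated for an arbitrary orthonormal basis. It applies to the eigenbasis
of $J$, and also to an eigenbasis of $P$, which exists because $P$ is compact
and self-adjoint.

\end{document}
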